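\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{\bf Hub Detection from Incomplete, Noisy or Discrete Data:\\ Minimax Sample Size and the Total Weighted Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

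\begin{document}
\maketitle

\begin{abstract}
Hubs in a Gaussian graphical model can be found from the directions in which the data barely vary. Missing entries, measurement error and discretization blur exactly these directions. We determine what this costs. Let $W$ bound the sum of the weighted degrees of the $p$ standardized variables, which is the squared Frobenius norm of the precision matrix. Suppose that the number of hubs is bounded, that $13p\le W\le p^{O(1)}$, and that each entry is observed independently with known probability $q$, where $p^{-o(1)}\le q\le q_0<1$. With no sparsity or spectral assumption, the minimax sample size for exact hub recovery is of order $q^{-2}W\log p$ when hubs exceed the other nodes by a constant factor. It is of order $q^{-2}W$ when they do so by a factor $p^\beta$, $0<\beta<1/2$. Under Gaussian measurement error of known variance $\sigma^2\ge\sqrt{p/W}$, the same holds with $\sigma^4$ in place of $q^{-2}$. For known logistic, probit and negative binomial links, a latent correlation matrix of bounded norm, and constant separation, the order is $W\log p$. The optimal procedure splits each observation in two and inverts a non-symmetric cross-moment matrix. Its analysis rests on a general inversion theorem that needs only a variance bound.
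\end{abstract}

\section{Introduction}

A graphical model records which variables remain dependent once all the others are known. In the Gaussian graphical model (GGM), this information is carried by the precision matrix $\Theta$. In gene expression studies and elsewhere, the main interest is often in the hubs, the few variables that are much more strongly connected than the rest.

Hubs have been estimated by screening partial correlations \cite{HR} and by penalized estimation of the whole graph \cite{Tan,McG}. S\'anchez G\'omez, Mo, Zhao and Liu \cite{SMZL} proposed a direct approach that does not need a sparse graph. They measure the connectivity of variable $k$ by the weighted degree $\alpha_k=\sum_l\Theta_{lk}^2$, link hubs to diverging eigenvalues of $\Theta$, and recover the hubs from the smallest principal components. With complete Gaussian data and hubs separated by a factor $p^\beta$, their guarantee for the sample covariance needs $n\gtrsim p^{3-2\beta}$ observations. It assumes finitely many spikes of comparable size above a well-conditioned bulk. They ask whether direct hub detection extends to non-Gaussian data, including counts and binary responses.

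There is a specific obstacle. A large eigenvalue of $\Theta$ is an almost exact linear relation, which may involve very many variables. The relation cannot be seen in a record once a fraction of its entries is missing, perturbed or discretized. Methods for missing or noisy entries \cite{LW,KX} and for latent Gaussian models of discrete data \cite{FLNZ,CRM} are designed for sparse graphs. Without sparsity, order $p$ observations are needed to estimate entries of $\Theta$ even from complete data \cite{Eldan}. For incomplete data, the best general guarantee we know comes from estimating $\Sigma=\Theta^{-1}$ in operator norm \cite{Lounici,Abdalla} and inverting. If entries are observed with probability $q$ and $\Sigma$ has bounded norm, this requires $n\gg q^{-2}p\lambda_1^2$, where $\lambda_1$ is the largest eigenvalue of $\Theta$.

In this paper, we show that the relevant quantity is the \emph{total weighted degree}
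\[
W(\Theta)=\sum_{k=1}^p\alpha_k=\|\Theta\|_F^2 .
\]
It is at most $p\lambda_1^2$, and it can be smaller by a factor of order $p$. For every correlation matrix, $O(q^{-2}W(\Theta)\log p)$ incomplete records suffice to estimate all weighted degrees to within a small fraction of the largest one. The logarithm can be dropped when a bounded number of hubs is separated by a power of $p$. We prove matching lower bounds for hub detection, for constant separation and for separation $p^\beta$ with $\beta<1/2$, in the parameter range of Assumption~\ref{as:range}. Parallel results hold for Gaussian measurement error. For binary and count data with a known smooth link and bounded $\|\Sigma\|$, we prove the upper bound $O(W(\Theta)\log p)$. Under a tail condition on the link, this order is optimal at constant separation.

The method replaces each record by two random vectors $u,v$ with $\E uv^\top=\Sigma$ and inverts the sum of the matrices $uv^\top$ without symmetrizing it. The noise in this sum can be far larger than the smallest eigenvalue of $\Sigma$, so perturbation bounds in operator norm do not apply. We use Cramer's rule instead. The determinant and the adjugate are $U$-statistics, and their second moments are dominated by those of a Gaussian model in which they can be computed.

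Several ingredients have precedents. Using one noisy copy as an instrument for another is classical \cite{Fuller}, and creating two copies by adding and subtracting noise is known as data fission \cite{LDWR}. Asymmetry is known to reduce the bias of leading eigenvalues \cite{CCF,BCN}. A Frobenius condition like ours describes the spectrum of deformed matrices with independent entries \cite{BC}. Unbiasedness of sample determinants and adjugates appears in \cite{vdV,DM}. Our Gaussian computation uses orthogonality of minors, as in \cite{BCG}. The new step is a comparison that covers sums of rank-one matrices with dependent entries, uniformly in the condition number.

Section~\ref{sec:model} gives the models and an example, Section~\ref{sec:method} the method, and Section~\ref{sec:theory} the results. Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials at the end.

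\section{Latent Gaussian Graphical Models and Hub Detection}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for the coordinate vectors, and $\circ$ for the entrywise product. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. The constants $c,C$ may change from line to line.

Let $Z\sim N_p(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. Put $\Theta=\Sigma^{-1}$, $\alpha_k=\|\Theta e_k\|^2$ and $\alpha_{\max}=\max_k\alpha_k$. Since $\Theta_{kk}\ge1$, we always have $W(\Theta)\ge p$.

\begin{definition}[Hub set \cite{SMZL}]
For $\tau>c_0\ge1$, a nonempty set $\cH$ of variables is a $(\tau,c_0)$-set of hubs if $\max_{\cH}\alpha_k\le c_0\min_{\cH}\alpha_k$ and $\min_{\cH}\alpha_k\ge\tau\max_{\cH^c}\alpha_k$.
\end{definition}

Such a set is unique, since it equals $\{k:\alpha_k\ge\alpha_{\max}/c_0\}$.

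\subsection{Observation Models}

We observe $n$ independent copies of a degraded version $X$ of $Z$. We consider three mechanisms, each with a noise level $\nu$.

\begin{itemize}
\item[(M)] \emph{Missing entries.} Here $X_j=\delta_jZ_j$, where the $\delta_j$ are independent Bernoulli$(q)$ variables, independent of $Z$, and $q>0$ is known. Put $\nu=1/q$.
\item[(N)] \emph{Measurement error.} Here $X=Z+\sigma\varepsilon$, where $\varepsilon\sim N_p(0,I)$ is independent of $Z$ and $\sigma\ge0$ is known. Put $\nu=\sigma^2$.
\item[(D)] \emph{Binary or count data.} Given $Z$, the variables $X_j\in\{0,1,2,\dots\}$ are independent, and $X_j$ is drawn from a fixed, known conditional law given $Z_j$. Put $g(z)=\PP(X_j>0\mid Z_j=z)$ and $\nu=1$.
\end{itemize}

\subsection{Motivation}\label{sec:motivation}

Consider a star. Let $f$ be the unit vector with equal positive entries on the coordinates $2,\dots,p$, and let
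\begin{equation}\label{eq:star}
\Sigma=I+(1-p^{-1/2})(e_1f^\top+fe_1^\top).
\end{equation}
Then $\lambda_1=\sqrt p$, $\alpha_1\ge p/2$, and $\alpha_k\le3/2$ for $k>1$. So variable 1 is a very strong hub, and $W(\Theta)\le2p$, whereas $p\lambda_1^2=p^2$. The usual corrected covariance matrix misjudges this hub.

\begin{prop}\label{prop:plugin}
Consider \eqref{eq:star} under (N) with $\sigma=1$, and let $\widehat\Sigma=n^{-1}\sum_iX^i(X^i)^\top-I$. If $p\ll n\ll p^{3/2}$, then with probability tending to one, $\widehat\Sigma$ is indefinite and $\|\widehat\Sigma^{-1}e_1\|^2=o(\alpha_1)$.
\end{prop}

The cause is symmetry. Let $b$ be the sampling error between the lowest eigenvector and the other directions. It moves the lowest eigenvalue by about $-b^\top b\asymp-p/n$, which overwhelms the true value $p^{-1/2}$. If the errors $b_1$ and $b_2$ on the two sides of the diagonal were independent, then $b_1^\top b_2$ would only be of order $\sqrt p/n$. Our method creates this situation in all directions at once. In this example it estimates $\alpha_1$ with vanishing relative error whenever $n\gg p$.

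\section{Methodology}\label{sec:method}

We first turn the observations into independent pairs $(u,v)$. Each pair uses a fresh vector $\omega$ of independent uniform signs. Under (M), set
\begin{equation}\label{eq:pairM}
u_j=q^{-1}X_j\big(1+\omega_j\sqrt{1-q}\big),\qquad v_j=q^{-1}X_j\big(1-\omega_j\sqrt{1-q}\big).
\end{equation}
Under (N), set
\begin{equation}\label{eq:pairN}
u=X+\sigma\omega,\qquad v=X-\sigma\omega.
\end{equation}
In both cases $\E uv^\top=\Sigma$, including on the diagonal.

Under (D), the link must be undone. Let $x_j=\one\{X_j>0\}-\E g(Z_j)$ and $T=\E xx^\top$. The diagonal of $T$ is known. Off the diagonal, $T_{jk}=\Psi(\Sigma_{jk})$, where $\Psi(t)$ is the covariance of $g(\zeta_1)$ and $g(\zeta_2)$ for standard normal $\zeta_1,\zeta_2$ with correlation $t$. Under Assumption~\ref{as:link} below, $\Psi$ has a $C^3$ inverse. Write its second-order Taylor expansion at zero as
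\[
\Psi^{-1}(t)=\psi_1t+\psi_2t^2+\chi(t).
\]
Let $\widehat T_{jk}$ be the mean of $x_jx_k$ over the first $\lfloor n/2\rfloor$ observations, clipped to $[\Psi(-1),\Psi(1)]$. Define a pilot matrix $\Gamma$ by $\Gamma_{jk}=\chi(\widehat T_{jk})$ for $j\ne k$ and $\Gamma_{jj}=1-\psi_1T_{jj}-\psi_2T_{jj}^2$. Take the remaining observations two at a time, as $x$ and $x'$, and set
\begin{equation}\label{eq:pairD}
u=\psi_1x+\psi_2\,x\circ x'+\Gamma\omega,\qquad v=x+x\circ x'+\omega .
\end{equation}
Thus the first two Taylor terms are estimated without bias. The remainder is handled in operator norm, as in analyses of transformed rank correlations \cite{WZ}.

We call the resulting procedure \emph{split-and-invert hub detection} (SI-HD). It takes $O(np^2)$ arithmetic operations and does not need to know $W(\Theta)$.

\begin{algorithm}[h]
\KwIn{Observations, an odd integer $L$, a threshold $\kappa\in(0,1)$.}
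Form the pairs $(u_i,v_i)$ by \eqref{eq:pairM}, \eqref{eq:pairN} or \eqref{eq:pairD}.\\
Divide them into $L$ batches of $N$ pairs, with $N\ge p$ as large as possible.\\
In batch $l$, compute $\widehat\Theta^{(l)}=(N-p+1)\big(\sum_iu_iv_i^\top\big)^{-1}$, or $0$ if the sum is singular.\\
Let $\widehat\alpha_k$ be the median of $\|\widehat\Theta^{(l)}e_k\|^2$ over $l=1,\dots,L$.\\
\KwOut{$\widehat\cH=\{k:\widehat\alpha_k\ge\kappa\max_j\widehat\alpha_j\}$.}
\caption{Split-and-Invert Hub Detection}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We begin with a result on cross-moment matrices that involves neither Gaussian data nor symmetry.

\begin{assumption}\label{as:var}
The pairs $(u_i,v_i)\in\R^p\times\R^p$ are independent copies of $(u,v)$, and $M=\E uv^\top$ is invertible. There are positive definite matrices $A,B$ such that
\[
\Var(u^\top Qv)\le\|A^{1/2}QB^{1/2}\|_F^2\qquad\text{for all }Q\in\R^{p\times p}.
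\]
\end{assumption}

\begin{thm}[Inversion]\label{thm:inv}
Under Assumption~\ref{as:var}, let $N\ge p$, $N'=N-p+1$, $\Theta=M^{-1}$ and $\widehat\Theta=N'(\sum_{i\le N}u_iv_i^\top)^{-1}$. Suppose that
\[
\eta:=\|B^{1/2}\Theta A^{1/2}\|_F^2/N'\le1/4 .
\]
Then there is an event $\cG$, of probability at least $1-6\eta$, on which $\widehat\Theta$ exists, such that for all $x,y\in\R^p$,
\[
\E\Big[\one_{\cG}\,\big\{x^\top(\widehat\Theta-\Theta)y\big\}^2\Big]\le\frac{12}{N'}\,\|A^{1/2}\Theta^\top x\|^2\,\|B^{1/2}\Theta y\|^2 .
\]
\end{thm}

Up to a constant, the right side is the bound that the delta method gives as $N\to\infty$. The content of Theorem~\ref{thm:inv} is that this bound already holds at a sample size set by a Frobenius norm. For $A=B=I$, that size is $p+\|\Theta\|_F^2$ rather than $p\|\Theta\|^2$.

\subsection{Guarantees for SI-HD}

Models (M) and (N) need no condition on $\Sigma$. Model (D) needs the following.

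\begin{assumption}\label{as:link}
Under (D), $\|\Sigma\|\le\rho$ for a constant $\rho\ge3$, the function $g$ has three bounded continuous derivatives, and $g'>0$.
\end{assumption}

The conditions on $g$ hold for logistic and probit responses, and for Poisson and negative binomial counts with a logarithmic link. In each case the linear predictor is a fixed increasing affine function of $Z_j$.

\begin{thm}[Upper bound]\label{thm:upper}
Consider (M), or (N), or (D) with Assumption~\ref{as:link} and $L\ge\log p$. There is a constant $C_1$, universal under (M) and (N) and depending only on $g$ and $\rho$ under (D), with the following property. If $0<\epsilon<1$ and
\[
n\ge C_1\epsilon^{-2}L\,\{p+\nu^2W(\Theta)\},
\]
then $\max_k|\sqrt{\widehat\alpha_k}-\sqrt{\alpha_k}|\le\epsilon\sqrt{\alpha_{\max}}$ with probability at least
\[
1-e^{-L}\Big\{2+\sum_{k=1}^p(\alpha_k/\alpha_{\max})^{L/8}\Big\}.
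\]
In particular, suppose that there is a $(\tau,c_0)$-set $\cH$ of $r$ hubs, with $\tau\ge\tau_0>c_0$. Take $\kappa=(c_0\tau_0)^{-1/2}$ and a sufficiently small $\epsilon=\epsilon(c_0,\tau_0)$. Then $\widehat\cH=\cH$ with probability at least $1-e^{-L}(2+r+p\tau^{-L/8})$.
\end{thm}

A number of batches of order $\log p$ is always enough. Under (M) and (N), a bounded number is enough if $r$ is bounded and $\tau=p^\beta$. For example, suppose that the non-hubs have bounded weighted degree and that finitely many hubs have weighted degree of order $p^\beta$, with $0<\beta\le1$. Then $W(\Theta)=O(p)$, and $O(p/q^2)$ incomplete records suffice. The corresponding guarantee in \cite{SMZL} asks for $p^{3-2\beta}$ complete records.

\subsection{Minimax Sample Size}

Fix $r\ge1$ and $\tau_0>c_0\ge1$. Let $\cC(W,\tau)$ be the class of correlation matrices with $W(\Theta)\le W$ that have a $(\tau,c_0)$-set of at most $r$ hubs. Under (D), also require $\|\Sigma\|\le\rho$. Let $n^*$ be the least $n$ at which some procedure returns $\cH$ with probability at least $2/3$ for every matrix in the class.

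\begin{assumption}\label{as:range}
For a fixed $\gamma\in(0,1/2)$, we have $\tau_0\le\tau\le p^{1/2-\gamma}$ and $13p\le W\le\exp(p^{\gamma/3})$. In addition:
\begin{itemize}
\item under (M), $p^{-\gamma/3}\le q\le q_0$ for a fixed $q_0<1$;
\item under (N), $\sigma^4W\ge p$;
\item under (D), $1-g(z)\ge b_0e^{-z^2/(2b_0)}$ for all $z$ and a fixed $b_0\in(0,1)$.
\end{itemize}
\end{assumption}

The last condition holds for the logistic, probit and negative binomial models. It fails for Poisson counts with a logarithmic link, for which we prove only the upper bound.

\begin{thm}[Lower bound]\label{thm:lower}
Under Assumption~\ref{as:range}, there is a constant $c>0$, depending only on $\gamma,q_0,b_0$, such that for all large $p$,
\[
n^*\ge c\,\nu^2W\Big(1+\frac{\log p}{\tau}\Big).
\]
This holds even if there is known to be one hub and $\|\Sigma\|\le3$.
\end{thm}

\begin{cor}[Minimax sample size]\label{cor:minimax}
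Under Assumptions~\ref{as:link} and~\ref{as:range}, the following orders hold as $p\to\infty$, and SI-HD attains them.
\begin{itemize}
\item[(I)] If $\tau$ is fixed, then $n^*\asymp\nu^2W\log p$ under (M), (N) and (D).
\item[(II)] If $\tau=p^\beta$ with fixed $0<\beta\le1/2-\gamma$, then $n^*\asymp\nu^2W$ under (M) and (N).
\end{itemize}
\end{cor}

With complete data, which is (N) with $\sigma=0$, the bound in Theorem~\ref{thm:upper} does not involve $W$. So losing any fixed fraction of the entries raises the minimax sample size from at most $p\log p$ to at least $W$, up to constants, and $W$ can be any power of $p$. In contrast, raising the separation from a constant to $p^\beta$, with $\beta<1/2$, saves only a logarithm.

\section{Discussion}\label{sec:disc}

The weighted degree was introduced in \cite{SMZL} to define hubs. Our results show that its sum over the graph also measures how hard it is to find them in degraded data. The upper bounds for all three mechanisms follow from Theorem~\ref{thm:inv}. That theorem applies to any cross-moment matrix satisfying Assumption~\ref{as:var}, so it may also be useful for instrumental variable estimators.

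The lower bound is a worst-case statement, and its hard instances have many large eigenvalues. Spectral assumptions such as those of \cite{SMZL} exclude them and can permit fewer observations. We have not determined the optimal order for $q\to1$ or for $\beta\ge1/2$. Under (D) with polynomial separation, our bounds differ by a factor $\log p$. We have also assumed a centered, standardized latent vector and a known observation mechanism.

\section*{Supplementary Materials}

\subsection*{S1. Proof of Theorem~\ref{thm:inv}}

Put $S_i=u_iv_i^\top$, $S=\sum_iS_i$, $E_i=S_i-M$ and $(N)_k=N!/(N-k)!$. For a homogeneous polynomial $f$ of degree $k$, let $\tilde f$ be the symmetric $k$-linear form with $\tilde f(X,\dots,X)=f(X)$.

Let $f$ be a $k\times k$ minor of a $p\times p$ matrix, where $k=0$ gives the constant one. A minor is affine along every rank-one direction. By polarization, $\tilde f$ therefore vanishes whenever some $S_i$ occurs twice among its arguments. It follows that
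\[
U[f]:=\frac{f(S)}{(N)_k}=\binom Nk^{-1}\sum_{i_1<\dots<i_k}\tilde f(S_{i_1},\dots,S_{i_k}).
\]
Write $f(M+X)=\sum_jf_j(X)$, with $f_j$ homogeneous of degree $j$. Substituting $S_i=M+E_i$ gives Hoeffding's decomposition \cite{Hoeffding},
\begin{equation}\label{eq:hoeffding}
U[f]=\sum_{j=0}^p\binom Nj^{-1}\sum_{i_1<\dots<i_j}\tilde f_j(E_{i_1},\dots,E_{i_j}).
\end{equation}
We extend $U$ and \eqref{eq:hoeffding} linearly to combinations of minors of different sizes. Let $G$ be a $p\times p$ matrix of independent standard normal entries.

\begin{lemma}[Gaussian comparison]\label{lem:compare}
For every linear combination $f$ of minors,
\[
\E\,U[f]^2\le\E f\big(M+A^{1/2}GB^{1/2}/\sqrt{N'}\big)^2 .
\]
\end{lemma}

\begin{proof}
The $E_i$ are independent and centered, so the terms of \eqref{eq:hoeffding} are orthogonal. Hence
\[
\E\,U[f]^2=\sum_j\binom Nj^{-1}\E\tilde f_j(E_1,\dots,E_j)^2 .
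\]
With its other arguments fixed, $\tilde f_j$ is a linear form $\langle Q,E_i\rangle$ in $E_i$. Assumption~\ref{as:var} says that $\E\langle Q,E_i\rangle^2\le\E\langle Q,A^{1/2}GB^{1/2}\rangle^2$. We may therefore replace the $E_i$, one at a time, by independent matrices $A^{1/2}G_iB^{1/2}$ without decreasing the second moment.

The polynomial $\varphi(G)=f(M+A^{1/2}GB^{1/2})$ is affine in each entry of $G$, because that entry moves the argument in a rank-one direction. So $\varphi(G)=\sum_Jc_J\prod_{e\in J}G_e$, where $J$ ranges over sets of at most $p$ entries. The polarization of a monomial with $|J|=j$, evaluated at $G_1,\dots,G_j$, is the average of $j!$ orthonormal monomials. Different sets $J$ give orthogonal terms. Since $(N)_j\ge(N')^j$ for $j\le p$,
\[
\E\,U[f]^2\le\sum_J\frac{c_J^2}{(N)_{|J|}}\le\sum_J\frac{c_J^2}{(N')^{|J|}}=\E\varphi(G/\sqrt{N'})^2.\qedhere
\]
\end{proof}

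\begin{lemma}[Gaussian moments]\label{lem:gauss}
Let $R$ be invertible with $\|R\|_F^2=\eta\le1/4$. Define $K$ by
\[
\det(I+RG)\,\{(R^{-1}+G)^{-1}-R\}=RKR .
\]
Then $\E\{\det(I+RG)-1\}^2\le4\eta/3$, and $\E\langle Q,K\rangle^2\le3\|Q\|_F^2$ for every $Q$.
\end{lemma}

\begin{proof}
By the singular value decomposition and the orthogonal invariance of $G$, we may take $R=\diag(r_1,\dots,r_p)$. For a set $J$ of indices, write $r_J=\prod_{i\in J}r_i$. Then
\begin{equation}\label{eq:det}
\det(I+RG)=\sum_Jr_J\det G_{J,J},\qquad\sum_{|J|=k}r_J^2\le\frac{\eta^k}{k!}.
\end{equation}
Distinct minors of $G$ are orthogonal, and a $k\times k$ minor has second moment $k!$. The first expectation is therefore at most $\sum_{k\ge1}\eta^k\le4\eta/3$.

The $(i,j)$ entry of $\det(I+RG)(R^{-1}+G)^{-1}$ is $\partial\det(I+RG)/\partial G_{ji}$. Differentiate \eqref{eq:det}, subtract $r_i\det(I+RG)$ if $i=j$, and divide by $r_ir_j$. For all $i,j$ this gives
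\[
K_{ij}=\sum_{J:\ i,j\notin J}\pm\,r_J\det G_{J\cup\{i\},\,J\cup\{j\}} .
\]
A given minor of size $k+1$ occurs in at most $k+1$ entries of $K$. By orthogonality and the Cauchy--Schwarz inequality,
\[
\E\langle Q,K\rangle^2\le\sum_{i,j}Q_{ij}^2\sum_J(|J|+1)\,(|J|+1)!\,r_J^2\le\|Q\|_F^2\sum_{k\ge0}(k+1)^2\eta^k .
\]
The last sum equals $(1+\eta)/(1-\eta)^3$, which is at most $3$.
\end{proof}

To prove the theorem, take $R=B^{1/2}\Theta A^{1/2}/\sqrt{N'}$ and $Y=M+A^{1/2}GB^{1/2}/\sqrt{N'}$. Then $Y=A^{1/2}(R^{-1}+G)B^{1/2}/\sqrt{N'}$, so
\[
\frac{\det Y}{\det M}=\det(I+RG),\qquad
\frac{\adj Y-(\det Y)\,\Theta}{\det M}=\frac{\Theta A^{1/2}KB^{1/2}\Theta}{\sqrt{N'}} .
\]
Let $\Delta=U[\det]/\det M$ and $\cG=\{\Delta\ge1/2\}$. The two lemmas give $\E(\Delta-1)^2\le4\eta/3$, so $\PP(\cG^c)\le6\eta$. On $\cG$ the matrix $S$ is invertible, and $U[\adj]=U[\det]\,\widehat\Theta$ because $(N)_p/(N)_{p-1}=N'$.

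Now let $f(X)=x^\top\{\adj X-(\det X)\Theta\}y/\det M$. This is a linear combination of minors, and $U[f]=\Delta\,x^\top(\widehat\Theta-\Theta)y$ on $\cG$. The two lemmas give
\[
\E\,U[f]^2\le3\,\|A^{1/2}\Theta^\top x\|^2\,\|B^{1/2}\Theta y\|^2/N' .
\]
Since $\Delta^2\ge1/4$ on $\cG$, the theorem follows. \qed

\subsection*{S2. Proof of Theorem~\ref{thm:upper}}

In this section write $W=W(\Theta)$, $n_0=p+\nu^2W$, $a_k=\sqrt{\alpha_k}$ and $a=\max_ka_k$. Each batch has $N\ge cC_1\epsilon^{-2}n_0$ pairs. We first show that each batch has an event $\cG$ with
\begin{equation}\label{eq:batch}
\PP(\cG^c)\le\frac{Cn_0}{N},\qquad
\E\big[\one_\cG\|\widehat\Theta e_k-\widetilde\Theta e_k\|^2\big]\le\frac{Cn_0}{N}\,a\,a_k ,
\end{equation}
where $\widetilde\Theta$ satisfies $\|\widetilde\Theta e_k-\Theta e_k\|\le\epsilon a_k/2$ for all $k$. Under (D), this is conditional on a pilot sample in an event of probability at least $1-e^{-L}$. The constants $c,C$ do not depend on $C_1$.

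\paragraph{Models (M) and (N).}
Here $\widetilde\Theta=\Theta$. Write $u=Z+d$ and $v=Z+d'$. Given $Z$, the pairs $(d_j,d_j')$ are independent, and $d_j$, $d_j'$ and $d_jd_j'$ all have mean zero. Under (M),
\[
\E[d_j^2\mid Z]=\E[d_j'^2\mid Z]=2(1-q)Z_j^2/q,\qquad d_jd_j'=Z_j^2(1-\delta_j/q).
\]
Under (N), these quantities are $2\sigma^2$ and $\sigma^2(\varepsilon_j^2-1)$. In both models they have $L^2$ norm at most $4\nu$. Expand
\[
u^\top Qv=Z^\top QZ+Z^\top Qd'+d^\top QZ+\sum_jQ_{jj}d_jd_j'+\sum_{j<k}(Q_{jk}d_jd_k'+Q_{kj}d_kd_j').
\]
The first term has variance at most $2\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2$. By the Cauchy--Schwarz inequality, the second has variance
\[
\sum_k\E\big[(Z^\top Qe_k)^2\,\E[d_k'^2\mid Z]\big]\le C\nu\|\Sigma^{1/2}Q\|_F^2 .
\]
Likewise, the third has variance at most $C\nu\|Q\Sigma^{1/2}\|_F^2$. Each of the last two sums has uncorrelated terms and variance at most $C\nu^2\|Q\|_F^2$. These bounds add up to at most a constant times $\|(\Sigma+\nu I)^{1/2}Q(\Sigma+\nu I)^{1/2}\|_F^2$. So Assumption~\ref{as:var} holds with $M=\Sigma$ and $A=B=C(\Sigma+\nu I)$.

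Thus $\eta\le C\|I+\nu\Theta\|_F^2/N\le Cn_0/N$. Summing the bound of Theorem~\ref{thm:inv} over $x=e_1,\dots,e_p$ gives
\[
\E\big[\one_\cG\|\widehat\Theta e_k-\Theta e_k\|^2\big]\le\frac CN(\tr\Theta+\nu W)(\Theta_{kk}+\nu\alpha_k).
\]
Let $\bar a=\sqrt{W/p}\le a$. We have $\tr\Theta+\nu W\le p\bar a(1+\nu\bar a)$ and $\Theta_{kk}+\nu\alpha_k\le a_k(1+\nu a)$. Also $\bar a(1+\nu a)\le a(1+\nu\bar a)$. The product of the two brackets is therefore at most $p(1+\nu\bar a)^2aa_k\le2n_0aa_k$. This proves \eqref{eq:batch}.

\paragraph{Model (D).}
Gaussian integration by parts gives $\Psi^{(i)}(t)=\E\,g^{(i)}(\zeta_1)g^{(i)}(\zeta_2)$ for $i=1,2,3$. So $\Psi$ is $C^3$ on $[-1,1]$, with $\Psi'>0$ and $\Psi(0)=0$. Its inverse is then $C^3$, and $|\chi'(t)|\le Ct^2$.

Given the pilot sample, a pair $(u,v)$ is a function of the $3p$ bits $\one\{X_j>0\}$, $\one\{X_j'>0\}$ and $(1+\omega_j)/2$. Let $F$ be any function of these bits, and let $D_iF$ be the difference between its values with bit $i$ set to one and to zero. We claim that
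\begin{equation}\label{eq:poincare}
\Var F\le\big(\tfrac14+\rho\|g'\|_\infty^2\big)\sum_i\E(D_iF)^2 .
\end{equation}
Indeed, the bits are independent given the latent vectors $Z,Z'$. The Efron--Stein inequality bounds the expected conditional variance by $\frac14\sum_i\E(D_iF)^2$. The derivative of $\E[F\mid Z,Z']$ in the latent coordinate behind bit $i$ is a value of $g'$ times $\E[D_iF\mid Z,Z']$. The Gaussian Poincar\'e inequality, with constant $\|\Sigma\|\le\rho$, gives the other term.

Applying \eqref{eq:poincare} to linear functions of $x$ shows that $\|T\|\le C$. Hence $\sum_kT_{jk}^2\le C$ for each $j$, and $\|T\circ T\|\le C$.

Let $\delta^2=18L/n$. By Hoeffding's inequality and $L\ge\log p$, we have $\max_{j\ne k}|\widehat T_{jk}-T_{jk}|\le\delta$ with probability at least $1-e^{-L}$. Fix such a pilot sample. The vectors $x$, $x\circ x'$ and $\omega$ are centered and mutually uncorrelated, so
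\[
M=\E uv^\top=\psi_1T+\psi_2\,T\circ T+\Gamma .
\]
The symmetric matrix $M-\Sigma$ has zero diagonal. Its other entries are $\chi(\widehat T_{jk})-\chi(T_{jk})$, of size at most $C\delta(T_{jk}^2+\delta^2)$. Bounding the row sums gives $\|M-\Sigma\|\le C\delta(1+p\delta^2)\le C\delta$. In particular $\|\Gamma\|\le C$. Since $\|\Theta\|\le\sqrt W$, we have $\|\Theta(M-\Sigma)\|\le\epsilon/4$ when $C_1$ is large. Therefore
\[
\widetilde\Theta:=M^{-1}=\{I+\Theta(M-\Sigma)\}^{-1}\Theta
\]
satisfies $\|\widetilde\Theta e_k-\Theta e_k\|\le\epsilon a_k/2$.

Flipping a data bit at coordinate $j$ changes only $u_j$ and $v_j$, by bounded amounts. Flipping $\omega_j$ changes $(u,v)$ by $\pm2(\Gamma e_j,e_j)$. Applied to linear functions, \eqref{eq:poincare} thus gives $\|\E uu^\top\|\le C$ and $\|\E vv^\top\|\le C$. Applied to $F=u^\top Qv$, it gives
\[
\Var(u^\top Qv)\le C\big(\E\|Qv\|^2+\E\|Q^\top u\|^2+\|Q\|_F^2\big)\le C\|Q\|_F^2 .
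\]
So Theorem~\ref{thm:inv} applies with $A=B=CI$. It gives $\PP(\cG^c)\le CW/N$ and a mean squared column error on $\cG$ of at most $CW\alpha_k/N$. This proves \eqref{eq:batch}.

\paragraph{Taking medians.}
For large $C_1$, \eqref{eq:batch} and Markov's inequality give, in each batch,
\[
\PP(\cG^c)\le\frac{e^{-4}}{16},\qquad
\PP\big(\cG,\ \|\widehat\Theta e_k-\Theta e_k\|>\epsilon a\big)\le\frac{e^{-4}}{16}\,\frac{a_k}{a}.
\]
If $|\sqrt{\widehat\alpha_k}-a_k|>\epsilon a$, then one of these two events occurs in at least $L/4$ batches. A Binomial$(L,\pi)$ variable is at least $L/4$ with probability at most $(16\pi)^{L/4}$. The first event does not depend on $k$ and contributes $e^{-L}$. The second contributes $e^{-L}(a_k/a)^{L/4}$ for each $k$. The pilot sample contributes at most $e^{-L}$. This proves the first claim.

For the second claim, $\alpha_k/\alpha_{\max}\ge1/c_0>\kappa$ for hubs, and $\alpha_k/\alpha_{\max}\le1/\tau\le1/\tau_0<\kappa$ for non-hubs. The comparisons with $\kappa$ persist for the estimates when $\epsilon$ is small in terms of $c_0$ and $\tau_0$. \qed

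\subsection*{S3. Proof of Theorem~\ref{thm:lower}}

We first build a hard problem in a smaller dimension $s$, with additive Gaussian noise. We then spread each of its variables over a block of coordinates, so that all three mechanisms act on it as such noise. Put
\[
m=\lceil p^\gamma\rceil,\quad s=\lfloor p/(4m)\rfloor,\quad\theta=\lceil16\tau\rceil,\quad t=\lfloor s/\theta\rfloor,\quad\mu^2=W/(50s).
\]
Then $\theta^2/s\to0$, $\log t\asymp\log p$ and $\mu^2\ge m$. Throughout, $p$ is large.

\paragraph{Step 1: the smaller problem.}
For $h\le t$, let $y\in\R^s$ be a unit vector with $y_h^2=\theta/s$ and all other squared entries equal, and hence at most $1/s$. Its signs are arbitrary. Put $\vartheta=\sqrt s/(1+\sqrt s)$ and
\[
D_h=\diag(1-\vartheta y_b^2)^{-1/2},\qquad R=D_h(I-\vartheta yy^\top)D_h .
\]
Then $R$ has unit diagonal, $\|D_h-I\|\to0$ and $R^{-1}=D_h^{-1}(I+\sqrt s\,yy^\top)D_h^{-1}$. Consequently $\|R\|\le2$, $\|R^{-1}\|_F^2\le3s$, and
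\begin{equation}\label{eq:smalldeg}
\|R^{-1}e_h\|^2=(1+o(1))(1+\theta),\qquad\|R^{-1}e_b\|^2\le2+o(1)\quad(b\ne h).
\end{equation}

\begin{lemma}\label{lem:small}
Let $0<\varrho\le1/2$ and $n\le c\,s\varrho^{-2}(1+\theta^{-1}\log t)$, for a small universal $c$. From $n$ independent $N_s(0,I+\varrho R)$ vectors, no procedure identifies $h$ with probability above $0.6$ for all $h$ and all signs.
\end{lemma}

\begin{proof}
For covariance matrices $S_1,S_2\succeq I$, the two Kullback--Leibler divergences between the centered normal laws add up to
\begin{equation}\label{eq:kl}
\tfrac12\tr\{(S_2^{-1}-S_1^{-1})(S_1-S_2)\}\le\tfrac12\|S_1-S_2\|_F^2 .
\end{equation}
For small $c$, at least one of the following two cases holds.

Suppose that $n\le s\log t/(16\theta\varrho^2)$. Take all signs positive. The matrices $R$ for $h$ and $h'$ differ only in the off-diagonal entries of two rows and two columns, each by at most $2\sqrt\theta/s$. Their squared Frobenius distance is at most $16\theta/s$. The divergence between the two samples is therefore at most $\frac12\log t$. Fano's inequality bounds the average success probability by $1/2+o(1)$.

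Suppose instead that $n\le s/(1000\varrho^2)$. Take $h\in\{1,2\}$ and independent uniform signs, and use the second moment method as in \cite{PWBM}. Let $S_h=I+\varrho D_h^2$, which does not depend on the signs. After whitening by $S_h$, the covariance is $I-zz^\top$, with $z=\sqrt{\varrho\vartheta}\,S_h^{-1/2}D_hy$. Here $\|z\|^2\le1/2$ and $\sum_bz_b^4\le8\varrho^2/s$. Let $z'$ be an independent copy of $z$. The chi-square divergence of the mixture over signs from $N_s(0,S_h)^{\otimes n}$ is
\[
\E(1-\langle z,z'\rangle^2)^{-n/2}-1\le\E e^{n\langle z,z'\rangle^2}-1\le(1-16n\varrho^2/s)^{-1/2}-1<0.01 .
\]
The second inequality holds because $\langle z,z'\rangle=\sum_b\pm z_b^2$ is sub-Gaussian with variance proxy $\sum_bz_b^4$. So each mixture is within $0.05$ of its reference law in total variation. By \eqref{eq:kl}, the divergence between the two reference laws is at most $4n\varrho^2\theta^2/s^2=o(1)$. The two mixtures are thus within $0.1+o(1)$ of each other, and the average success probability is at most $0.55+o(1)$.
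\end{proof}

\paragraph{Step 2: a matrix in the class.}
For $b\le s$, choose pairwise disjoint sets of coordinates $P_b$ and $Q_b$. Let $f_b$ be the unit vector with equal positive entries on $P_b$, and let $w_b$ be a unit vector on $Q_b$, as follows.
\begin{itemize}
\item If $b>t$, then $|P_b|=|Q_b|=m$ and $w_b$ has equal positive entries.
\item If $b\le t$, then $|P_b|=\theta m$ and $|Q_b|=\theta m+1$. The vector $w_b$ equals $m^{-1/2}$ at one coordinate $k_b$ and has equal positive entries on the rest of $Q_b$.
\end{itemize}
This uses at most $4sm\le p$ coordinates. Let $F$ and $V$ have columns $f_b$ and $w_b$, and let $\Pi=I-VV^\top$. For independent $Y\sim N_p(0,I)$ and $\xi\sim N_s(0,R/\mu)$, put
\[
Z^0=\Pi Y+V(\xi-F^\top Y).
\]
Then $\Pi Z^0=\Pi Y$ and $(F+V)^\top Z^0=\xi$. The covariance and precision matrices of $Z^0$ are therefore
\[
I-FV^\top-VF^\top+\mu^{-1}VRV^\top\qquad\text{and}\qquad\Omega=\Pi+\mu(F+V)R^{-1}(F+V)^\top .
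\]
The covariance has norm at most $3$. Its diagonal entries lie in $[1,1+o(1)]$ and equal one outside the sets $Q_b$. They depend neither on $h$ nor on the signs, because $R$ has unit diagonal. Let $Z=\Lambda^{-1}Z^0$ be the standardized vector, so that $\Theta=\Lambda\Omega\Lambda$ and $\|\Sigma\|\le3$.

For $j\in P_b\cup Q_b$, the norm $\|\Omega e_j\|$ is within one of $\sqrt2\,\mu\,(f_b+w_b)_j\,\|R^{-1}e_b\|$. For the unused coordinates it equals one. Put $\lambda=\mu/\sqrt m\ge1$. By \eqref{eq:smalldeg} and $\theta\ge16$,
\[
\|\Omega e_{k_h}\|\ge\lambda\sqrt\theta,\qquad\|\Omega e_j\|\le(3+o(1))\lambda\quad(j\ne k_h).
\]
So $\{k_h\}$ is a hub set for $\Theta$, with separation at least $\theta/10\ge\tau$. Moreover,
\[
W(\Theta)\le(1+o(1))\big(\sqrt p+2\mu\sqrt{3s}\big)^2\le3p+25s\mu^2\le W .
\]
Hence $\Sigma\in\cC(W,\tau)$, and finding its hub identifies $h$.

\paragraph{Step 3: each mechanism adds Gaussian noise to $\xi$.}
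Given $\xi$, the blocks $P_b\cup Q_b$ of an observation are independent. The law of block $b$ depends on $\xi_b$ alone, and the unused coordinates carry no information.

For each model we give a variable $O$, independent of $\xi$, with the following property. Given $O$, the block can be generated from a Gaussian location model in $\xi_b$ with Fisher information $\mathcal I_b$. If $\mathcal I_b\le1/\nu'$, such a model can be simulated from $\xi_b+N(0,\nu')$: add noise to reach variance $1/\mathcal I_b$, which gives the law of the sufficient statistic. We show that $\nu'=c\nu$ works outside a rare event that depends only on $O$.

Under (N), no $O$ is needed. Given $\xi$, block $b$ of $\Lambda X$ has mean $\xi_bw_b$ and covariance at least $\sigma^2I$. So $\mathcal I_b\le\sigma^{-2}$.

Under (M), let $O$ be the pattern of missing entries. Let $\bar f$ and $\bar w$ be the restrictions of $f_b$ and $w_b$ to the observed coordinates. The observed part $\bar Y$ of $Z^0$ on $P_b$ is independent of $\xi$. Given $\bar Y$ and $\xi$, the observed part on $Q_b$ is normal with mean $\bar w(\xi_b-\bar f^\top\bar Y)$ and covariance $I-\|\bar f\|^2\bar w\bar w^\top$. Hence
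\[
\mathcal I_b=\frac{\|\bar w\|^2}{1-\|\bar f\|^2\|\bar w\|^2}.
\]
Both squared norms have mean $q$ and are sums of independent terms in $[0,1/m]$. By Chernoff's bound, both are at most $q/\sqrt{q_0}$ except with probability $2e^{-cqm}$. In that case $\mathcal I_b\le q/\{\sqrt{q_0}(1-q_0)\}$.

Under (D), let $\pi(z)=b_0e^{-z^2/(2b_0)}$, which is at most $\PP(X_j=0\mid Z_j=z)$. For $j\in P_b$, generate $X_j$ as follows. Mark $j$ with probability $\pi(Z_j)$. Output zero if $j$ is marked, and otherwise draw from the remaining part of the conditional law. Let $O$ consist of the marks and the unmarked values $Z_j$. It is independent of $\xi$, because $Z_j=Y_j$ on $P_b$. The observed block can be generated from $O$ and the restriction of $Z^0$ to $Q_b$.

Given $O$, the marked $Y_j$ are independent $N(0,b_0/(1+b_0))$ variables. Except with probability $e^{-cm}$, a fixed positive fraction of $P_b$ is marked. In that case $f_b^\top Y$ is conditionally normal with variance at least $c$. The restriction of $Z^0$ to $Q_b$ is $w_b(\xi_b-f_b^\top Y)$ plus an independent normal vector orthogonal to $w_b$. So $\mathcal I_b\le1/c$.

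\paragraph{Conclusion.}
Let $n\le c\,\nu^2W(1+\tau^{-1}\log p)$. Under (M) and (D), Assumption~\ref{as:range} gives $\log(ns)=O(p^{\gamma/3})$, while each exceptional event has probability at most $2\exp(-cp^{2\gamma/3})$. Under (N) there are no exceptional events. Thus, up to total variation $o(1)$, the whole sample can be simulated from $n$ independent $N_s(0,\nu'I+R/\mu)$ vectors.

After rescaling, this is the experiment of Lemma~\ref{lem:small} with $\varrho=1/(\nu'\mu)$. We have $s\varrho^{-2}\asymp\nu^2W\ge p$, so $\varrho\to0$. Also $\theta^{-1}\log t\asymp\tau^{-1}\log p$. For small $c$ the lemma applies, and the worst-case success probability is at most $0.6+o(1)<2/3$. \qed

\subsection*{S4. Proofs of Corollary~\ref{cor:minimax} and Proposition~\ref{prop:plugin}}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds are Theorem~\ref{thm:lower}. Assumption~\ref{as:range} gives $p+\nu^2W\le2\nu^2W$. For the upper bounds, apply Theorem~\ref{thm:upper}. In case (I), take the least odd $L\ge\log\{3(2+r+p)\}$. In case (II), take the least odd $L\ge\max\{8/\beta,\log(9+3r)\}$.
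\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Work in an eigenbasis of $\Sigma$ whose first vector has eigenvalue $p^{-1/2}$. The other eigenvalues lie in $[1,2]$, and the coordinates of $X$ are independent with variances in $[1,3]$. Write
\[
\widehat\Sigma=\begin{pmatrix}a&b^\top\\ b&H\end{pmatrix}.
\]
Since $n\gg p$, with probability tending to one we have $|a|\le2p^{-1/2}$ and the spectrum of $H$ lies in $[1/2,3]$. Given the first coordinates of the sample, $b$ has independent centered normal entries. With probability tending to one their variances are of order $1/n$, and $\|b\|^2\asymp p/n$. Since $p/n\gg p^{-1/2}$, the Schur complement $a-b^\top H^{-1}b$ is negative and has magnitude of order $p/n$. So $\widehat\Sigma$ is indefinite. The block inversion formula gives $\|\widehat\Sigma^{-1}\|=O(n/p)=o(\sqrt p)$, whereas $\alpha_1\ge p/2$.
\end{proof}

\begin{thebibliography}{99}\small

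\bibitem{Abdalla} Abdalla, P. (2024). Covariance estimation under missing observations and $L_4$--$L_2$ moment equivalence. \emph{Electron. J. Stat.} 18.

\bibitem{BC} Bordenave, C. and Capitaine, M. (2016). Outlier eigenvalues for deformed i.i.d.\ random matrices. \emph{Comm. Pure Appl. Math.} 69.

\bibitem{BCG} Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182.

\bibitem{BCN} Bordenave, C., Coste, S. and Nadakuditi, R. R. (2023). Detection thresholds in very sparse matrix completion. \emph{Found. Comput. Math.} 23.

\bibitem{CCF} Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.} 49.

\bibitem{CRM} Chiquet, J., Robin, S. and Mariadassou, M. (2019). Variational inference for sparse network reconstruction from count data. \emph{ICML}.

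\bibitem{DM} Derezi\'nski, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. \emph{NeurIPS}.

\bibitem{Eldan} Eldan, R. (2011). An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

\bibitem{FLNZ} Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. \emph{J. R. Stat. Soc. B} 79.

\bibitem{Fuller} Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.

\bibitem{HR} Hero, A. and Rajaratnam, B. (2011). Hub discovery in partial correlation graphical models. arXiv:1109.6846.

\bibitem{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.

\bibitem{KX} Kolar, M. and Xing, E. P. (2012). Estimating sparse precision matrices from data with missing values. \emph{ICML}.

\bibitem{LDWR} Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.

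\bibitem{LW} Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40.

\bibitem{Lounici} Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli} 20.

\bibitem{McG} McGillivray, A., Khalili, A. and Stephens, D. A. (2020). Estimating sparse networks with hubs. \emph{J. Multivariate Anal.} 179.

\bibitem{PWBM} Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46.

\bibitem{SMZL} S\'anchez G\'omez, J. \'A., Mo, W., Zhao, J. and Liu, Y. (2025). Hub detection in Gaussian graphical models. arXiv:2505.23707.

\bibitem{Tan} Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M. and Witten, D. (2014). Learning graphical models with hubs. \emph{J. Mach. Learn. Res.} 15.

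\bibitem{vdV} van der Vaart, H. R. (1965). A note on Wilks' internal scatter. \emph{Ann. Math. Statist.} 36.

\bibitem{WZ} Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli} 22.

\end{thebibliography}

\end{document}
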